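# Pipelining Broadcasts on Heterogeneous One-Port Platforms: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**—A source broadcasts a long series of messages over a directed network whose links have different rational costs. Each processor may handle one emission and one reception at a time. Beaumont, Legrand, Marchal, and Robert proved that the best throughput is given by a linear program, and that a periodic schedule reaching it can be built in polynomial time. Their proof relies on a weighted, algorithmic version of Edmonds' branching theorem. We give a short proof that needs no branching theorem. We subtract a tree, found by a plain graph search, until an edge is exhausted or a cut becomes tight. In the second case, we solve the two sides of the cut separately and join the solutions. The only imported results are Hall's theorem and the polynomial solvability of linear programs, minimum cuts, and bipartite matchings. We also prove the two asymptotic optimality results that accompany the theorem.

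**Index Terms**—Scheduling, broadcast, steady state, one-port model, heterogeneous platforms, tree packing.

## 1 Introduction

Many parallel applications repeatedly send the same data from one processor to all the others. When the series of messages is long, successive broadcasts overlap, and the natural measure of performance is the *throughput*, the number of broadcasts completed per time-unit. On a heterogeneous platform, a single spanning tree is generally not enough to reach the best throughput.

Beaumont, Legrand, Marchal, and Robert [1] solved this problem for arbitrary directed platforms under the bidirectional one-port model. A linear program gives the traffic on each link, this traffic is divided among broadcast trees, and the transfers are arranged into a period. The difficulty lies in the second step. The linear program lets the flows toward different destinations share a link for free, and one must show that polynomially many trees can realize this sharing. In [1], this is done by quoting Edmonds' branching theorem [2] and its weighted algorithmic version [3, chapter 53].

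The usual proofs of these results construct each tree with care, because a tree must not enter a minimum cut twice. They use submodularity, laminar families of cuts, or minimum-cost arborescences. Our observation is that this care is unnecessary. If a tree enters a minimum cut twice, then that cut is nontrivial, and it divides the problem into two smaller problems of the same kind. A bad tree is therefore as useful as a good one. A single induction shows that the trees exist, bounds their number, and describes the algorithm.

Section 2 presents the model, and Section 3 illustrates the idea on three processors. Section 4 states and proves the theorem of [1]. Section 5 derives the asymptotic results. We compare with earlier proofs in Section 6 and conclude in Section 7.

## 2 Framework

A *platform* is a directed graph $G=(V,E,c)$ with $p=|V|\ge 2$ processors, without loops or parallel edges. Cycles are allowed. The source $P_s$ initially holds all the data. Every other processor is a *destination* and is reachable from $P_s$.

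Sending a unit-size message along the edge $e=(P_j,P_k)$ takes $c_e=c_{j,k}$ time-units, where $c_e$ is a positive rational. We use the *bidirectional one-port model*: the transfer occupies the sending port of $P_j$ and the receiving port of $P_k$, and each port serves one transfer at a time. Transfers are not interrupted. Messages are forwarded unchanged, and only after they have been entirely received. As in [1], there are two problems.

**Series of broadcasts:** In the SERIES problem, the source has an unlimited supply of unit-size messages, and the throughput is to be maximized.

**Pipelined broadcast:** In the PIPE problem, the source has one message of size $L$, which it may cut into finitely many packets. A packet of size $z$ takes $\beta_e+zc_e$ time-units on edge $e$, where $\beta_e\ge0$. The makespan is to be minimized.

For a set $X$ of nodes, $\delta^-(X)$ and $\delta^+(X)$ are the sets of edges entering and leaving $X$. For a vector $n$ indexed by edges, we write $n(S)=\sum_{e\in S}n_e$. In a rooted graph, a *tree* is always a spanning tree directed away from the root, viewed as a set of edges. A *broadcast tree* is a tree of $G$ rooted at $P_s$. For a tree $A$, we let $d_A(X)=|A\cap\delta^-(X)|$. This number is at least 1 whenever $X$ is nonempty and avoids the root.

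We use three textbook facts [3]:

- A rational linear program with a finite optimum can be solved in polynomial time.
- A minimum cut between two nodes of a directed graph with nonnegative rational capacities can be found in polynomial time.
- (Hall's theorem.) Suppose that a bipartite graph has sides of equal size, and that every subset $S$ of one side has at least $|S|$ neighbors. Then it has a perfect matching, which can be found in polynomial time.

## 3 Extracting Trees on a Small Platform

Consider three processors $P_s,P_1,P_2$, with $c_{s,1}=c_{s,2}=1$ and $c_{1,2}=c_{2,1}=2$. Any single tree needs 2 time-units per message. Now suppose that each edge leaving the source carries $2/3$ of the messages, and that each of the other two edges carries $1/3$. Then no port works for more than $4/3$ time-units per message. We look for trees of total weight 1 that realize this traffic.

Let us try the star $\{(P_s,P_1),(P_s,P_2)\}$. Its edges would allow a weight of $2/3$, but the source would then be cut off. The reason is that the star enters $X=\{P_1,P_2\}$ twice. If it has weight $\lambda$, the traffic still available into $X$ is $4/3-2\lambda$, while trees of total weight $1-\lambda$ remain to be found. We therefore stop at $\lambda=1/3$, where these two quantities are equal.

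Every remaining tree must now enter $X$ exactly once, so the inside and the outside of $X$ can be handled separately. Seen from outside, $X$ is a single node, reached through either source edge with weight $1/3$. Inside $X$, what arrives at $P_1$ goes on to $P_2$, and conversely. We join the pieces that use the same entering edge and obtain the chains $P_s\to P_1\to P_2$ and $P_s\to P_2\to P_1$, each of weight $1/3$. With the star, they realize the traffic. The general proof repeats these operations.

## 4 Series of Broadcasts on an Arbitrary Platform

### 4.1 Statement and Outline of the Proof

Let $n_e$ be the fraction of the messages that cross edge $e$, let $x_i^e$ be the fraction that cross $e$ on their way to $P_i$, and let $T$ be the time spent per message. The linear program $\mathrm{SSB}(G)$ minimizes $T$ subject to

$$x_i(\delta^-(P_j))-x_i(\delta^+(P_j))=\begin{cases}1&\text{if } j=i,\\ 0&\text{otherwise,}\end{cases}\qquad\text{for all } i,j\ne s,\tag{1}$$

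$$0\le x_i^e\le n_e\qquad\text{for all } i\ne s,\ e\in E,\tag{2}$$

$$\sum_{e\in\delta^+(P_j)}c_en_e\le T,\qquad \sum_{e\in\delta^-(P_j)}c_en_e\le T\qquad\text{for all } j.\tag{3}$$

This is the program of [1] with its auxiliary variables eliminated and $n_e=\max_i x_i^e$ written as inequalities. We express the flows in net form. The form used in [1] tacitly assumes that $x_i$ neither enters $P_s$ nor leaves $P_i$, which can be arranged by cancelling cycles. The program is feasible because every destination is reachable. Its optimum $T^*$ is positive because the costs are.

**Theorem 1** (Beaumont et al. [1]). *For every platform $G$, in the model of Section 2, the optimal throughput of the SERIES problem is $1/T^*$. More precisely:*

1. *No schedule, periodic or not, broadcasts $K$ messages in less than $KT^*$ time-units.*
2. *In time polynomial in the size of $G$, one can compute a positive integer $N$ and a polynomial-size description of a periodic schedule that broadcasts $N$ messages per period of length $NT^*$. This schedule uses at most $|E|$ broadcast trees.*

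We prove the first assertion in Section 4.2. For the second, we turn an optimal solution of $\mathrm{SSB}(G)$ into weighted trees in Section 4.3, and we assign times to the transfers in Section 4.4.

### 4.2 Lower Bound

We allow messages of different sizes, so that the bound also applies to the PIPE problem.

**Lemma 1.** *Suppose that a message of size $z$ takes at least $zc_e$ time-units on edge $e$. If a schedule broadcasts finitely many messages of total size $L>0$ in time $\tau$, then $\tau\ge LT^*$.*

**Proof.** For each message, keep the edge through which each destination first receives it. These edges form a broadcast tree, since a sender holds the message strictly before its receiver does. Let $Ln_e$ be the total size of the messages whose tree contains $e$. Let $Lx_i^e$ be the total size of those whose tree contains $e$ on the path from $P_s$ to $P_i$. Then $x_i$ is a convex combination of paths from $P_s$ to $P_i$, which gives (1), and (2) is immediate. No port is busy for more than $\tau$ time-units, so (3) holds with $T=\tau/L$. □

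From now on, $(x,n,T^*)$ is an optimal solution of $\mathrm{SSB}(G)$, computed in polynomial time. Let $X$ be a set of destinations and let $P_i\in X$. Summing (1) over $P_j\in X$ gives $x_i(\delta^-(X))-x_i(\delta^+(X))=1$. Hence, by (2),

$$n(\delta^-(X))\ge 1\qquad\text{for every nonempty } X\subseteq V\setminus\{P_s\}.\tag{4}$$

The rest of the proof uses only (3) and (4).

### 4.3 Weighted Broadcast Trees

#### 4.3.1 Networks and Tight Sets

Consider a directed multigraph with a root $R$ that no edge enters, a set $U$ of at least two other nodes, and a set $F$ of edges with positive rational capacities $n_e$. We call it a *network of rate $\rho>0$* if

$$n(\delta^-(X))\ge\rho\quad\text{for every nonempty } X\subseteq U,\qquad\text{with equality for } X=U.\tag{5}$$

A set $X\subseteq U$ is *tight* if $n(\delta^-(X))=\rho$. Given a list of weighted trees, the *load* of an edge is the total weight of the trees that contain it. A *packing* is a list of trees with positive weights summing to $\rho$, in which no load exceeds the corresponding capacity.

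**Lemma 2.** *If $X$ is tight, then every tree of a packing enters $X$ exactly once, and every edge $e\in\delta^-(X)$ has load exactly $n_e$.*

**Proof.** Every tree enters $X$, so the total load of $\delta^-(X)$ is at least $\rho$. It is also at most $n(\delta^-(X))=\rho$. Equality in the first bound gives the first claim, and equality in the second gives the other. □

#### 4.3.2 Subtracting, Splitting, and Joining

**Theorem 2.** *Every network has a packing with at most $|F|-1$ trees.*

**Proof.** We use induction on $|U|+|F|$.

*Choosing a tree.* Take any edge $e_0=(R,v)$, and let $Y$ be the set of nodes of $U$ that cannot be reached from $v$. Every edge entering $Y$ leaves $R$ and differs from $e_0$. Since $U$ is tight, $n(\delta^-(Y))\le\rho-n_{e_0}<\rho$, so $Y$ is empty. A graph search from $v$ thus gives a tree $A$ whose only edge leaving $R$ is $e_0$, that is, $d_A(U)=1$.

*Subtracting it.* Decrease $\rho$, and the capacity of each edge of $A$, by the same amount $\lambda$. The slack $n(\delta^-(X))-\rho$ of a set $X$ then decreases by $\lambda(d_A(X)-1)$. In particular, $U$ stays tight. We take the largest $\lambda$ that keeps all capacities and slacks nonnegative:

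$$\lambda=\min\left\{\ \min_{e\in A}n_e,\ \ \min_{X\subseteq U:\ d_A(X)\ge2}\frac{n(\delta^-(X))-\rho}{d_A(X)-1}\ \right\}.\tag{6}$$

We have $0\le\lambda\le n_{e_0}\le\rho$. If $\lambda=\rho$, then $A$ alone is a packing, and we are done because $|F|\ge|U|\ge2$.

Otherwise, delete the edges whose capacity has become zero. What remains is a network $H'$ of rate $\rho'=\rho-\lambda$, with capacities $n'$. It suffices to pack $H'$ with at most $|F|-2$ trees, and then to add $A$ with weight $\lambda$ if $\lambda>0$. If an edge was deleted, the induction hypothesis provides such a packing.

*Splitting.* If no edge was deleted, then by (6) some set $X$ with $d_A(X)\ge2$ is tight in $H'$. The tree $A$ enters each single node once, and it enters $U$ once. Therefore

$$2\le|X|<|U|.$$

We form two multigraphs from $H'$, in which edges keep their identities and capacities:

- $H_1$ is obtained by shrinking $X$ to one node and discarding the edges inside $X$.
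- $H_2$ is obtained by keeping only the edges with head in $X$ and merging all nodes outside $X$ into the root.

Each cut that appears in (5) for $H_1$ or $H_2$ is also such a cut of $H'$. The edges leaving the root are $\delta^-(U)$ in $H_1$ and $\delta^-(X)$ in $H_2$, and both sets have capacity $\rho'$. Thus $H_1$ and $H_2$ are networks of rate $\rho'$. Each has fewer nodes than $H'$ and no more edges, and together they have $|F|+|\delta^-(X)|$ edges. By induction, they have packings with at most $|F|+|\delta^-(X)|-2$ trees in all.

*Joining.* By Lemma 2, each tree of either packing contains exactly one edge of $\delta^-(X)$. Suppose that a tree $A_1$ of the first packing and a tree $A_2$ of the second contain the same such edge $e$. Then $A_1\cup A_2$ is a tree of $H'$. Indeed, it has exactly one edge into each node of $U$. Moreover, $A_1$ leads from $R$ to the head of $e$, then $A_2$ leads to all of $X$, and then $A_1$ leads to all remaining nodes.

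Fix $e\in\delta^-(X)$. By Lemma 2 again, the trees that contain $e$ have total weight $n'_e$ in each packing. Divide a segment of length $n'_e$ into consecutive intervals, one for each such tree of the first packing, with length equal to its weight. Divide the same segment in the same way for the second packing, and superpose the two divisions. Each resulting piece lies in the interval of one tree $A_1$ and of one tree $A_2$. We output $A_1\cup A_2$, with the length of the piece as its weight.

Doing this for every $e\in\delta^-(X)$ uses each tree of both packings with exactly its weight. The total weight is therefore $\rho'$, and every edge has the load it had in $H_1$ or $H_2$. We have obtained a packing of $H'$. Superposing divisions into $u$ and $u'$ intervals gives at most $u+u'-1$ pieces, so we save at least one tree for each edge of $\delta^-(X)$. This leaves at most $|F|-2$ trees, as required. □

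#### 4.3.3 Complexity

**Lemma 3.** *The packing of Theorem 2 can be computed in polynomial time.*

**Proof.** *Number of calls.* A split divides the quantity $|U|-1$ into two positive integers, namely $|U|-|X|$ for $H_1$ and $|X|-1$ for $H_2$. The recursion therefore has fewer than $|U|$ leaves. Its depth is at most $|U|+|F|$, so it makes at most $C=|U|(|U|+|F|)$ calls.

*Work per call.* Only the evaluation of (6) needs comment. We use the classical Newton iteration for ratios [4]. Write $\sigma(X)=n(\delta^-(X))-\rho$ and $g(X)=d_A(X)-1$, and start with $t=\min_{e\in A}n_e$. Find a nonempty set $X\subseteq U$ that minimizes $\sigma(X)-tg(X)$. Up to a constant, this is the capacity of $\delta^-(X)$ after $t$ is subtracted along $A$. These capacities are nonnegative, so $|U|$ minimum cut computations suffice.

If the minimum is negative, then $g(X)\ge1$. In that case, replace $t$ by $t'=\sigma(X)/g(X)<t$ and repeat. Otherwise, stop. At that point, $t$ is one of the terms of (6) and exceeds none of them, so $t=\lambda$. If $t$ was never replaced, an edge is exhausted. If it was, the set used in the last replacement is the tight set we need.

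If $X$ and $X'$ cause two consecutive replacements, then

$$\sigma(X')-t'g(X')<0=\sigma(X)-t'g(X),\qquad \sigma(X')-tg(X')\ge\sigma(X)-tg(X).$$

Subtracting gives $(t-t')g(X')<(t-t')g(X)$. Hence $g$ strictly decreases, and there are fewer than $|U|$ replacements.

*Size of the numbers.* The value (6) involves at most one division, by an integer less than $|U|$. All other updates, including the joins, are additions and subtractions. If $D$ is a common denominator of the initial capacities, all capacities and weights thus have a common denominator at most $D|U|^C$. None of them exceeds the largest initial capacity, so they have polynomial size. The same holds for the trial values $t$, which are terms of (6). □

We now return to the platform. Keep the edges with $n_e>0$, add a new root $R$, and add one edge $(R,P_s)$ of capacity 1. This is a network of rate 1 with $U=V$: condition (5) follows from the new edge when $P_s\in X$, and from (4) otherwise. It has at most $|E|+1$ edges. We compute a packing and remove the new edge from each tree. We obtain at most $|E|$ broadcast trees $A_l$, with positive rational weights $\lambda_l$, such that

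$$\sum_l\lambda_l=1,\qquad\sum_{l:\ e\in A_l}\lambda_l\le n_e\quad\text{for all } e\in E.\tag{7}$$

### 4.4 Communication Scheduling

#### 4.4.1 Time Slots

Call a set of edges a *matching* if no two of them have the same sender or the same receiver. The edges of a matching can be active simultaneously. The next lemma is the standard Birkhoff decomposition [5], as used in open shop scheduling [6].

**Lemma 4.** *In polynomial time, one can find at most $|E|+2p$ matchings $M_a$, with positive rational durations $\mu_a$, such that*

$$\sum_a\mu_a=T^*,\qquad\sum_{a:\ e\in M_a}\mu_a\ge c_en_e\quad\text{for all } e\in E.\tag{8}$$

**Proof.** Form the $p\times p$ matrix whose entry $(j,k)$ is $c_en_e$ if $e=(P_j,P_k)\in E$, and 0 otherwise. By (3), its row and column sums are at most $T^*$. If some row sum is smaller than $T^*$, then so is some column sum, and we raise their common entry until one of the two reaches $T^*$. After at most $2p$ such steps, all the sums equal $T^*$, and at most $|E|+2p$ entries are positive.

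As long as all rows and columns have the same positive sum, the positive entries of any $h$ rows occupy at least $h$ columns. By Hall's theorem, some permutation uses only positive entries. Let $\mu_a$ be the smallest of these entries, and subtract it from each of them. Let $M_a$ consist of the edges of $G$ that occur in the permutation. The common sum decreases by $\mu_a$, and at least one entry vanishes. We repeat until the matrix is zero, which gives (8). Only additions and subtractions are performed, so the numbers keep polynomial size. □

#### 4.4.2 The Periodic Schedule

Let $N$ be the product of the denominators of all the numbers $\lambda_l$ and $\mu_a/c_e$. It has polynomially many bits. A period consists of one slot of length $N\mu_a$ for each matching $M_a$, so it lasts $NT^*$ time-units. During slot $a$, each edge $e\in M_a$ has time for exactly $N\mu_a/c_e$ whole messages, and the other edges are idle. The one-port constraints hold by construction. By (8), edge $e$ has room for at least $Nn_e$ messages per period.

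Group the messages into *batches* of $N$, numbered $1,2,\dots$, and divide each batch into *blocks*. Block $l$ consists of $N\lambda_l$ consecutive messages and travels along $A_l$. The rule is as follows.

> In period $q$, each edge $(P_j,P_k)$ carries, for each tree $A_l$ containing it, block $l$ of batch $q-d$, where $d$ is the depth of $P_j$ in $A_l$. These blocks fill the slots of the edge in order of $l$. If a batch does not exist, its positions are left idle.

By (7), edge $e$ is asked to carry at most $Nn_e$ messages per period, so the blocks fit. A processor at depth $d\ge1$ in $A_l$ receives block $l$ of batch $b$ in period $b+d-1$, and forwards it only in period $b+d$. Thus every sender holds what it must send. Since depths are at most $p-1$,

$$\text{every processor holds batch } b \text{ by the end of period } b+p-2.\tag{9}$$

The throughput is therefore $N/(NT^*)=1/T^*$. To describe the schedule, it suffices to list the trees, the slots, and one interval of message indices for each triple (edge, slot, tree). This description is computed in polynomial time. Together with Lemma 1, this proves Theorem 1. □

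**Remark.** If $G$ is acyclic, (1) and (2) can be replaced by $n\ge0$ and $n(\delta^-(P_j))=1$ for all $j\ne s$. The vector $n$ in the proof of Lemma 1 satisfies these constraints. They imply (4), as one sees by considering the first node of $X$ in a topological order. After scaling by $1/T^*$, this is the result of [1] for DAGs.

## 5 Asymptotic Optimality

The next two results are stated informally in [1], which credits the approach to Bertsimas and Gamarnik [7]. In both, the platform is fixed.

### 5.1 The SERIES Problem

**Corollary 1.** *In any time $\tau$, no schedule completes more than $\tau/T^*$ broadcasts, and the periodic schedule completes at least $\tau/T^*-(p-1)N$.*

**Proof.** The first claim is Lemma 1. By (9), the periodic schedule completes at least $\lfloor\tau/(NT^*)\rfloor-(p-2)$ batches of $N$ messages. □

### 5.2 The PIPE Problem

**Corollary 2.** *Every schedule for the PIPE problem has makespan at least $LT^*$. A makespan of $LT^*+O(\sqrt L)$ is achievable as $L\to\infty$, where the implied constant depends only on the platform and the start-up costs.*

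**Proof.** The lower bound is Lemma 1. Let $\nu=\lceil\sqrt L\rceil$ and $\gamma=\max_e\beta_e/c_e$. Cut the message into $\nu$ batches of $N$ packets, each of size $z=L/(\nu N)$. A packet takes at most $(z+\gamma)c_e$ time-units on edge $e$. We may therefore run the periodic schedule with all times multiplied by $z+\gamma$. By (9), it ends within time

$$(\nu+p-2)\,NT^*(z+\gamma)=T^*(\nu+p-2)\left(\frac L\nu+N\gamma\right)=LT^*+O(\sqrt L).\qquad\square$$

## 6 Related Work

Theorem 1, its corollaries, the linear program, and the plan of passing through trees and matchings are due to Beaumont et al. [1]. Their proof expands the solution of the program into a multigraph and determines its connectivity. It then quotes Edmonds' theorem [2], a weighted version that gives at most $|V|^3+|E|$ trees [3, chapter 53], and a weighted edge coloring theorem [3, chapter 20]. We use none of these three results.

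The statement of Theorem 2 is a form of the fractional version of Edmonds' theorem, and our contribution is its proof. Lovász's classical proof of Edmonds' theorem [8] grows a tree one edge at a time, using the submodularity of the cut function to find an edge that can safely be added. With capacities written in binary, a further argument is needed to bound the number of distinct trees. The closest earlier work is that of Gabow and Manu [9]. They give an algorithmic proof for both integral and real capacities, based on maintaining a laminar family of sets, and the bound of $|E|$ trees is theirs. In Section 4.3, no two cuts are intersected, and the tree is chosen without regard to any cut other than the one at the root.

Another route starts from the polyhedral theory of minimum-cost arborescences. One may write a linear program with one variable per tree and solve it through the equivalence of separation and optimization [10]. Beaumont and Marchal [11] use the ellipsoid method in this spirit for the unidirectional one-port model, which we do not treat. Matsuoka [12] gives a combinatorial packing scheme for any ideal clutter. For trees, it presupposes both the integrality of the arborescence polyhedron and a minimum-cost arborescence algorithm. Our proof needs neither, and it solves just one linear program, which is given explicitly.

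Recent work has mainly addressed speed and other collective operations. Fleischmann et al. [13] pack arborescences in unit-capacity graphs in randomized almost-linear time. Yang [14] studies bandwidth-optimal collectives under link capacities, using Edmonds' theorem as a tool.

The individual operations in Section 4.3 have well-known ancestors. Dividing a problem at a tight set is the idea of Halmos and Vaughan's proof of Hall's theorem [15]. Contracting each side of a tight cut and joining the two solutions along its edges appears in Schrijver's proof of the matching polytope theorem [16]. Barahona [17] gives a related packing algorithm for undirected spanning trees. Subtracting an extreme point until a new constraint becomes tight is the usual constructive proof of Carathéodory's theorem [10]. There, the next extreme point must lie on the current face, and finding it is the hard step. Splitting the network removes that step. We are not aware of an earlier proof for arborescences that combines these operations in this way.

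## 7 Conclusion

We have reproved that, in the bidirectional one-port model with positive rational costs, the linear programming bound on broadcast throughput is attained by a periodic schedule computable in polynomial time. The branching theorems are replaced by one elementary induction, in which each tree either finishes the packing, exhausts an edge, or reveals a cut along which the network splits.

The argument takes advantage of the freedom to choose the period. It produces rational weights, so it does not prove the integral form of Edmonds' theorem, which the scheduling result does not need. As in [1], the length of the period has polynomially many bits, but we give no polynomial bound on its value.
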